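# Polynomial Solvability of Trust-Region Problems with Few Intersecting Faces: from Convexity to Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem

$$\min\ f(x)\qquad \text{s.t.}\quad g_h(x)\le 0\ \ (h\in S\cup K),\qquad x\in P,$$

where $P\subseteq\mathbb R^n$ is a rational polyhedron with any number of facets, and $f$ and the $g_h$ are arbitrary rational quadratics. Let $E$ be the set of points of $P$ that satisfy the constraints in $S$. Bienstock and Michalka treated the case where $S$ describes a fixed positive number of balls and $K$ a fixed number of complements of balls. They solved it, to tolerance, in time polynomial in the input size and in the number of faces of $P$ that meet $E$. Their method needs $E$ to be convex.

We show that connectivity suffices. Fix $|S|$ and $|K|$, and suppose that $E$ is connected, lies in a given ball and contains a given point. Then the problem can be solved exactly, in time polynomial in the input size and linear in the number of faces that meet $E$. When the feasible region itself has these three properties, only faces containing a feasible point need be counted. The point is not required if the constraints in $S$ are convex. In general neither it nor connectivity can be dropped, unless NP = RP.

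## 1 Introduction

For any quadratic $f$, convex or not, the trust-region subproblem

$$\min\{f(x):\ \|x\|\le 1,\ x\in\mathbb R^n\}\tag{1.1}$$

is polynomially solvable. A general system of linear side constraints makes it NP-hard, and much work has gone into locating the boundary between the two cases.

Sturm and Zhang [20] handled one linear inequality, and Hsia and Sheu [17] any fixed number. Burer and Yang [8] allowed any number, provided no two of the hyperplanes meet in the ball. Yang, Anstreicher and Burer [22] treated non-intersecting hollows. Beck and Pan [5] gave a branch-and-bound method for ball, out-of-ball and linear constraints.

Another line of work bounds the total number of constraints and lets them be general quadratics. Following Barvinok [1], Grigoriev and Pasechnik [14] showed how to find, in polynomial time, a point in each component of the zero set of a fixed number of quadratics. They also announced an exact optimization algorithm. Bienstock [6] gave a polynomial algorithm, to tolerance, for a fixed number of quadratic constraints, one of them strictly convex. See [11, 19] for two constraints.

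Our starting point is the theorem of Bienstock and Michalka [7], which permits many intersecting linear constraints. Consider

$$\mathcal T:\qquad \begin{array}{lll}\min & f(x)\\ \text{s.t.} & g_h(x)\le 0, & h\in S,\\ & g_h(x)\le 0, & h\in K,\\ & x\in P,\end{array}$$

where $P=\{x\in\mathbb R^n: a_i^Tx\le b_i,\ 1\le i\le m\}$, the polynomials $f$ and $g_h$ have degree at most two, and all data are rational. Put

$$E=\{x\in P:\ g_h(x)\le 0,\ h\in S\},$$

and let $\Phi$ be the number of faces of $P$ that meet $E$. In [7] the constraints in $S$ have the form $\|x-\mu_h\|\le r_h$, and those in $K$ the form $\|x-\mu_h\|\ge r_h$. Theorem 1 of [7] says that, for fixed $|S|\ge1$ and $|K|$, such a problem can be solved to tolerance $\epsilon$ in time polynomial in the input size, $\Phi$ and $\log\epsilon^{-1}$.

That algorithm decides by convex programming whether a face meets $E$. Nonconvex constraints must therefore be left out of $E$, and a face is counted even when they exclude all of it. For nonconvex $E$, deciding whether a single face meets $E$ is NP-hard. We nevertheless obtain the following result, in which $L$ is the bit size of the whole input.

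**Theorem 1.** *Fix $|S|$ and $|K|$. There is an algorithm whose input is an instance of $\mathcal T$ with $E$ connected, a rational $R$ with $E\subseteq\{x:\|x\|\le R\}$, and a rational point $p\in E$. It computes an exact optimal solution, or reports infeasibility, in time $(\Phi+1)\,L^{O(1)}$. If the $g_h$, $h\in S$, are convex, then $p$ need not be supplied and $E$ may be empty.*

An exact solution is a point whose coordinates are given as real algebraic numbers. The last sentence of the theorem contains Theorem 1 of [7]. That convex case is close to what one gets by combining [7] with [14]; the main new content is the nonconvex case.

If the feasible region is connected, and a feasible point and a radius $R$ are known, we may take $K=\emptyset$. Then $\Phi$ counts only faces that contain a feasible point. Sometimes the hypotheses hold by inspection. Suppose that $0\in P$ and that $S$ consists of the unit ball and constraints $x^TM_hx\le\beta_h$ with $\beta_h\ge0$. Then $E$ is star-shaped about $0$, whatever the signatures of the $M_h$.

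Theorem 1 follows from a result that allows arbitrarily many quadratic constraints and applies to a single component of $E$.

**Definition 1.1.** *The **rank** of an instance is the dimension of the linear span of the Hessians of the $g_h$, $h\in S\cup K$. An **intersecting pair** for a set $C\subseteq E$ consists of a face $F$ of $P$ and a set $J\subseteq S$ such that some $x\in C\cap F$ has $g_h(x)=0$ for all $h\in J$. The number of such pairs is $\nu(C)$.*

Balls and their complements, in any number, give rank one. Also $\nu(C)\le 2^{|S|}\Phi$.

**Theorem 2.** *Fix $k$. There is an algorithm whose input is an instance of $\mathcal T$ of rank at most $k$, a rational point $p\in E$, and a rational $R$ such that the connected component $C$ of $E$ containing $p$ lies in $\{x:\|x\|\le R\}$. In time*

$$2^{|K|}\,(\nu(C)+1)\,L^{O(1)}$$

*it computes an exact minimizer of $f$ over $\{x\in C: g_h(x)\le0,\ h\in K\}$, or reports that this set is empty. If the $g_h$, $h\in S$, are convex, the same holds with $C=E$ and without $p$.*

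The exponent of $L$ depends only on $k$. It is large, and we make no claim of practical efficiency. The second theorem of [7], where there is no ball and the region may be unbounded, is outside our scope.

Section 2 reviews related work on connectivity and examines our hypotheses. Section 3 reformulates the problem and outlines the algorithm, which is developed in Section 4. Supporting proofs are in the Appendix.

## 2 Background: connectivity of sets defined by quadratics

Connectivity in general semialgebraic sets is decided by roadmap algorithms [9, 4], whose cost is exponential in the dimension. More is known for a fixed number of quadratic inequalities. The Betti numbers, and hence the number of components, are computable in polynomial time [2, 3]. Coste and Moussa [12] bounded the geodesic diameters of the components inside the unit ball by a polynomial in $n$. These results do not accommodate a large general system of linear inequalities.

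Our main tool, Theorem 4.6, concerns an open set defined by a fixed number of quadratics, one of them the squared norm. It moves paths in such a set onto a computable set of bounded dimension, preserving their homotopy classes. We know of no earlier polynomial-time construction of this kind.

There is a simple benchmark for Theorem 1. A face of codimension $c$ in $P$ lies in at least $2^c$ faces, so faces meeting $E$ have codimension at most $\log_2\Phi$. If $\Phi$ is known, trying all small sets of inequalities gives $m^{O(\log\Phi)}$ subproblems. Theorem 1 replaces this quasi-polynomial factor by $\Phi$. The gain over both this benchmark and the count in [7] can be superpolynomial already for ball constraints.

**Example.** For $d\ge2$, let $P$ be the product of $d$ copies of the polygon with vertices $(j,j^2)$, $1\le j\le 2^d$. Thus $m=d2^d$. Let $v$ be the unique vertex of largest norm, and choose a rational $r>0$ with $\|v\|^2-1<r^2<\|v\|^2$. Impose $\|x\|\le r$ and $\|x\|\ge r$.

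All vertices but $v$ lie in the open ball. Hence all faces but $\{v\}$ meet the ball, and the count in [7] is at least $2^{d^2}=m^{\Omega(\log m)}$. Passing to the convex hull of the sphere does not reduce it. A face that meets the sphere must contain $v$, and only $4^d\le m^2$ faces do. Each ray from $v$ into $P$ crosses the sphere exactly once before leaving $P$. The feasible region is therefore a continuous image of the vertex figure, and is connected.

Three natural strengthenings of Theorem 1 fail under standard assumptions. The proof is in Section A.4.

**Proposition 2.1.** *Consider instances with $K=\emptyset$, $|S|\le4$ and $R$ given.*

*(a) If they can be solved in time polynomial in $L$ and $\Phi$ when $p$ is given but $E$ may be disconnected, then P = NP.*

*(b) If they can be solved in that time when $E$ is connected or empty but no point is given, then NP = RP.*

*(c) If, for connected $E$ and given $p$, they can be solved in time polynomial in $L$ and the number of faces whose relative interior meets $E$, then P = NP.*

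## 3 Basics

Running times count bit operations on a random access machine. A semialgebraic set has finitely many components, each path-connected and both open and closed in the set [4, Chapter 5]. Faces are nonempty and are stored as lists of tight inequalities. We write $\partial F=F\setminus\operatorname{ri}(F)$.

We begin with the standard linearization. Let $M_1,\dots,M_k$ span the constraint Hessians. Choose a positive integer $\rho$ of polynomial size with $\|x\|^2+\sum_j(x^TM_jx)^2<\rho^2$ whenever $\|x\|\le R$. Put $\kappa=k+1$ and $N=n+\kappa$. For $z=(x,w_0,\dots,w_k)\in\mathbb R^N$ define

$$q(z)=\big(\|z\|^2-\rho^2,\ x^TM_1x-w_1,\ \dots,\ x^TM_kx-w_k\big)\in\mathbb R^\kappa,$$

$$V^\delta=\{z:\|q(z)\|_\infty\le\delta\},\qquad V=V^0.$$

These sets and all fibers of $q$ are compact. On $V$, each $g_h(x)$ equals an affine function $\ell_h(z)$. Let

$$D=\{z:\ x\in P,\ \ \ell_h(z)\le0\ (h\in S),\ \ w_0\ge0\}.$$

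Projection to $x$ maps $D\cap V$ homeomorphically onto a subset of $E$ that contains $C$. So $C$ corresponds to a component $\hat C$ of $D\cap V$, on which $w_0>0$. Every face of $D$ meeting $\hat C$ equals $\{z\in D: x\in F,\ \ell_h(z)=0\ (h\in J)\}$ for some intersecting pair $(F,J)$. Hence at most $\nu(C)$ faces of $D$ meet $\hat C$. From now on, faces are faces of $D$ unless we say otherwise.

**Definition 3.1.** *An **atom** is a component of $F\cap V$, for some face $F$, that is disjoint from $\partial F$. The face $F$ is its **carrier**.*

**Remark.** Every component of $F\cap V$ contains an atom: take a minimal face $G\subseteq F$ that meets it, and a component of $G\cap V$ inside it. A face that meets an atom contains its carrier. An atom with carrier $F$ is a component of $V\cap\operatorname{aff}F$, and that set has $N^{O(\kappa)}$ components [14, Corollary 1.4].

We will give polynomial-time procedures for two tasks.

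**(I)** Given a point of $D\cap V$, find an atom in its component. Given two atoms, decide whether they are equal.

**(II)** Given a face $F$, compute a list of *links*, each joining two atoms in a common component of $F\cap V$. Any two atoms in one component of $D\cap V$ must be joined by a chain of links drawn from these lists.

The algorithm searches the graph of atoms and links. It opens a face only after reaching an atom in it, so it never has to decide whether an arbitrary face meets $V$.

## 4 Main construction

Section 4.1 collects algebraic tools, and Section 4.2 proves the result on paths. Sections 4.3 and 4.4 establish (I) and (II). Section 4.5 describes the search.

### 4.1 Preliminaries.

A *chart* is a rational map $\psi=(\psi_1,\dots,\psi_N)/\psi_0$ with $\psi_i\in\mathbb Q[\theta_1,\dots,\theta_d]$, defined where $\psi_0\ne0$. The number $d$ of parameters is always bounded in terms of $k$. A rational point is a chart with $d=0$. A *charted set* is a finite union of images of charts, given by the list of charts. Polynomials are stored densely, so a bounded number of substitutions and determinant computations takes polynomial time.

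We use the following facts for fixed $d$ [10; 4, Chapters 5 and 11].

- A cylindrical decomposition of $\mathbb R^d$ adapted to given rational polynomials can be computed in polynomial time. Its cells are connected, and each polynomial has constant sign on each cell. Each cell comes with a defining formula and a real algebraic sample point.
- On each cell, the first coordinate is either constant or an open map to $\mathbb R$.
- First-order sentences over the reals with $d$ variables can be decided in polynomial time. Real algebraic numbers can be compared and approximated in polynomial time.

The next three lemmas are proved in the Appendix. The first is a version with parameters of the sampling results in [1, 14]. Like them, it uses Lagrange multipliers as coordinates.

**Lemma 4.1.** *Let $W_\theta$ be the solution set of a bounded number of quadratic equations and any number of linear equations, whose coefficients are rational polynomials in a bounded number of parameters $\theta$. In polynomial time we can compute charts $\psi(\theta,\eta)$ with the following property. For every real $\theta$ and every nonempty compact set $M$ that is open in $W_\theta$, some chart has $\psi(\theta,\eta)\in M$ for some $\eta$.*

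The lemma also applies when the coefficients are rational functions of $\theta$, wherever these are defined, because denominators can be cleared.

**Lemma 4.2.** *Let $X$ be the intersection of a rational polyhedron with the zero set of a bounded number of rational quadratics, and let $f$ be a rational quadratic. For each face $G$ of the polyhedron we can compute in polynomial time a finite set $\Sigma(G)\subseteq X\cap G$ of real algebraic points, so that the following holds. If $M$ is a nonempty compact open subset of $X\cap\{f=v\}$ that consists of local minimizers of $f$ on $X$, then $M$ meets some $\Sigma(G)$. Moreover $v=0$ or $|v|\ge2^{-\mathrm{poly}(L')}$, where $L'$ is the size of the description of $X$ and $f$.*

**Lemma 4.3.** *There is a rational $\delta^*\in(0,1)$, computable in polynomial time, such that for every face $F$ and every $0\le\delta\le\delta^*$, each component of $F\cap V^\delta$ contains exactly one component of $F\cap V$.*

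For $z\in F\cap V^{\delta^*}$, let $[z]_F$ be the component of $F\cap V$ that lies in the same component of $F\cap V^{\delta^*}$ as $z$. Lemma 4.3 gives three properties:

- $[z]_F$ is constant on connected subsets of $F\cap V^{\delta^*}$.
- If $z\in G\subseteq F$ for a face $G$, then $[z]_G\subseteq[z]_F$.
- If $z\in V^\delta$ with $\delta\le\delta^*$, then a path in $F\cap V^\delta$ joins $z$ to any point of $[z]_F$.

Components can thus be named by rational points. The next lemma keeps these names short.

**Lemma 4.4.** *Given a rational $0<\delta\le\delta^*/3$ and a real algebraic point $y\in F\cap V^{2\delta}$, we can compute in polynomial time a rational $z\in F\cap V^{3\delta}$ with $[z]_F=[y]_F$. The size of $z$ is polynomial in $L$ and $\log\delta^{-1}$, independently of $y$.*

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of polynomial size for $q$ on the ball of radius $\rho+2$. Find a cube of a dyadic grid that contains $y$ and has diameter between $\delta/(4\Lambda)$ and $\delta/\Lambda$. By linear programming, find a vertex $z$ of its intersection with $F$. The segment from $y$ to $z$ lies in $F\cap V^{3\delta}$. ∎

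### 4.2 Moving paths onto a charted set.

Let $Q:\mathbb R^N\to\mathbb R^\kappa$ be the homogeneous quadratic part of $q$. Whenever $\sum_at_a=1$,

$$q\Big(\sum_a t_av_a\Big)=\sum_at_a\,q(v_a)-\sum_{a<b}t_at_b\,Q(v_a-v_b).\tag{4.1}$$

The construction rests on the following observation. We write $e_a$ for unit vectors.

**Lemma 4.5.** *Let $r=\kappa+1$. Suppose $y_1,\dots,y_{r+1}\in\mathbb R^N$ and $c,d_1,\dots,d_r\in\mathbb R^\kappa$ satisfy*

$$q(y_a)=c\ \text{ for all } a,\qquad Q(y_a-y_b)=d_a\ \text{ for all } a<b.$$

*Then, for some $b\le r$, there is a path $t(\tau)$ from $e_{r+1}$ to $e_b$ in $\{t\in\mathbb R^{r+1}:\sum_at_a=1\}$ along which $q(\sum_at_a(\tau)y_a)=c$.*

*Proof.* For $u\in\mathbb R^r$ put $u_0=1$, $u_{r+1}=0$ and $t_a=u_{a-1}-u_a$. Then $\sum_at_a=1$ and $\sum_{b>a}t_b=u_a$, so (4.1) becomes

$$q\Big(\sum_at_ay_a\Big)=c-\sum_{a=1}^r(u_{a-1}-u_a)\,u_a\,d_a.$$

Since $r>\kappa$, there is $\alpha\ne0$ with $\sum_a\alpha_ad_a=0$. The right side therefore equals $c$ whenever, for some real $s$,

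$$(u_{a-1}-u_a)\,u_a=\alpha_as,\qquad 1\le a\le r.\tag{4.2}$$

Let $l$ be the first index with $\alpha_l\neq0$. We show for $j=l,\dots,r$ that there is a path in the variables $(u_1,\dots,u_j,s)$ that satisfies the first $j$ equations, starts at $(1,\dots,1,0)$, and ends with $s=0$ and some $u_a=0$.

For $j=l$, hold $u_a=1$ for $a<l$, move $u_l$ from $1$ to $0$, and set $s=(1-u_l)u_l/\alpha_l$.

For $j>l$, the solutions of equation $j$ are

$$u_j=\tfrac12\big(u_{j-1}\pm\sqrt\Delta\big),\qquad \Delta=u_{j-1}^2-4\alpha_js.$$

Follow the path for $j-1$, using the plus sign. Initially $\Delta=1$ and $u_j=1$. If $\Delta$ never vanishes, this gives the required path. Otherwise stop at the first zero of $\Delta$, change to the minus sign, and retrace the old path to its start. There $s=0$ and $u_j=0$. This completes the induction.

The path for $j=r$ starts at $t=e_{r+1}$. At its end $s=0$, so (4.2) gives $u_a\in\{u_{a-1},0\}$ for every $a$. Hence $u=(1,\dots,1,0,\dots,0)$ with at least one zero, which means $t=e_b$ for some $b\le r$. ∎

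**Theorem 4.6.** *Given a rational affine subspace $\mathcal A\subseteq\mathbb R^N$ and a charted set $Y_0$, we can compute in polynomial time a charted set $Z\supseteq Y_0$ with the following property. Let $\Omega\subseteq\mathbb R^\kappa$ be open and let $U=\mathcal A\cap q^{-1}(\Omega)$. Then every path in $U$ with both ends in $Y_0$ is homotopic in $U$, with ends fixed, to a path in $Z\cap U$.*

*Proof. Step 1: joining each point to a charted set.* Let $z\in\mathcal A$ and $c=q(z)$. As in the usual construction of end-homogeneous sequences in Ramsey theory, we choose points $y_1,\dots,y_r$, each related to its predecessors in the same way as $z$. Having chosen $y_b$ for $b<a$, put $d_b=Q(y_b-z)$ and

$$W_a=\{y\in\mathcal A:\ q(y)=c,\ \ Q(y_b-y)=d_b\ \ (b<a)\}.$$

This set is compact and contains $z$. Apply Lemma 4.1, taking as parameters $c$, the $d_b$, and the parameters of the charts containing the $y_b$. We can then choose $y_a\in W_a$ on one of the resulting charts.

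We make this computation for every sequence of earlier charts. There are only $r$ levels, so it takes polynomial time. The charts do not depend on $z$; only the parameter values do. Let $Y$ consist of all these charts and those of $Y_0$.

Lemma 4.5 applies with $y_{r+1}=z$. It gives a path $\omega_z$ from $z$ to a point of $Y$. This path lies in $\mathcal A\cap q^{-1}(q(z))$ and consists of affine combinations of $\kappa+2$ points of $\mathcal A$, among them its two ends. For $z\in Y_0$ we take $\omega_z$ to be constant instead.

*Step 2: cutting the path.* Since $U$ is open in $\mathcal A$, the given path is homotopic in $U$ to a polygonal one. At each vertex $z$, insert $\omega_z$ followed by its reverse. The result is a concatenation of paths $\beta$ in $U$, each made of a reversed $\omega_z$, a segment $[z,z']$, and $\omega_{z'}$. Each has the form

$$\beta(\tau)=\sum_{a=1}^{2\kappa+4}t_a(\tau)\,v_a,\qquad \sum_at_a(\tau)=1,\qquad t(0)=e_1,\quad t(1)=e_2,$$

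with $t$ continuous, all $v_a\in\mathcal A$, and $v_1,v_2\in Y$. It suffices to move each $\beta$ into $Z$.

*Step 3: replacing the remaining points.* Fix $v_1'=v_1$ and $v_2'=v_2$. Let $W$ be the set of tuples $(v_3',\dots,v'_{2\kappa+4})$ of points of $\mathcal A$ such that

$$q(v_a')=q(v_a),\qquad Q(v_a'-v_b')=Q(v_a-v_b)\qquad\text{for all }a,b.$$

The set $W$ is compact and involves a bounded number of quadratic equations. Apply Lemma 4.1 for each pair of charts of $Y$, taking as parameters those of $v_1$ and $v_2$ together with the right sides above. One of the resulting charts contains a tuple $(v_a^*)$ in the same component of $W$ as $(v_a)$.

Move from $(v_a)$ to $(v_a^*)$ along a path in $W$, keeping the coefficients $t_a(\tau)$. This is a homotopy of $\beta$ in $\mathcal A$ with fixed ends. By (4.1), it does not change the value of $q$ at any time $\tau$, so it stays in $U$. The final path lies in the image of

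$$t_1v_1+t_2v_2+\sum_{a\ge3}t_av_a^*,\qquad t_1=1-\sum_{a\ge2}t_a.$$

This is a chart in the previous parameters and $t_2,\dots,t_{2\kappa+4}$. Let $Z$ consist of all these charts and those of $Y_0$. ∎

### 4.3 Processing one face.

Let $F$ be a face, let $0<\delta\le\delta^*/3$ be rational, and let $T$ be a set of at most two rational points of $F\cap V^\delta$. Let $H_i$, $i\in I$, be the hyperplanes of the inequalities of $D$ that are not tight on all of $F$. Thus $\partial F=F\cap\bigcup_{i\in I}H_i$. The following procedure, $\mathrm{EXPLORE}(F,\delta,T)$, takes polynomial time.

1. By Lemma 4.1, compute a charted set $Y_0$ that meets every component of $V\cap\operatorname{aff}F\cap H_i$ for every $i\in I$. Add the points of $T$ as charts. Compute $Z$ by Theorem 4.6 with $\mathcal A=\operatorname{aff}F$.

2. For each chart of $Z$, compute a cylindrical decomposition adapted to its denominator and to the pullbacks of the constraints defining $D$ and $V^{2\delta}$. Call the image of a cell a *piece* if the chart is defined on the cell and maps it into $F\cap V^{2\delta}$. Each piece is connected and lies in the relative interior of one face.

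3. Declare two pieces adjacent if their distance is zero. This is a first-order condition in a bounded number of variables. A *cluster* is the union of the pieces in one component of the resulting graph.

4. For each piece in the relative interior of a proper face $G$ of $F$, apply Lemma 4.4 in $G$ to the image of its sample point. This gives a rational $y\in G\cap V^{3\delta}$. Call $(G,y)$ an *exit* of the cluster.

The clusters cover $Z\cap F\cap V^{2\delta}$ and are at positive distance from one another. A path in that set therefore stays in one cluster. The closure of a cluster is a connected subset of the compact set $F\cap V^{2\delta}$, so $[\,\cdot\,]_F$ is constant on each cluster.

**Lemma 4.7.** *(a) The cluster of $z\in T$ has an exit if and only if $[z]_F$ meets $\partial F$. Each such exit $(G,y)$ satisfies $[y]_G\subseteq[z]_F$.*

*(b) If $T=\{z,z'\}$ and $[z]_F$ misses $\partial F$, then $z$ and $z'$ are in the same cluster if and only if $[z]_F=[z']_F$.*

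*Proof.* Put $U=\{y\in\operatorname{aff}F:\|q(y)\|_\infty<2\delta\}$.

(a) If $(G,y)$ is an exit, then $[y]_G\subseteq[y]_F=[z]_F$, so $[z]_F$ meets $\partial F$. Conversely, suppose $[z]_F$ meets some $H_i$. Go from $z$ to such a point within $F\cap V^\delta$, and then to a point of $Y_0$ within $V\cap\operatorname{aff}F\cap H_i$. Theorem 4.6 gives a path in $Z\cap U$ with the same ends. Up to its first point on $\bigcup_{i\in I}H_i$, this path lies in $F$. So the cluster of $z$ meets $\partial F$ and has an exit.

(b) The "only if" direction was noted above. If $[z]_F=[z']_F$, then a path in $F\cap V^\delta$ joins $z$ to $z'$, and hence so does a path in $Z\cap U$. By (a), the latter cannot reach $\partial F$. It therefore stays in $F$, and so in one cluster. ∎

The next lemma is where we need homotopy classes. It rules out the possibility that every computed route between two parts of the boundary passes outside $F$.

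**Lemma 4.8.** *Let $\Gamma$ be a component of $F\cap V$. Suppose $\Gamma\cap\partial F$ is the disjoint union of nonempty closed sets $A$ and $B$. Then some cluster has exits $(G,y)$ and $(G',y')$ with $[y]_G\subseteq A$ and $[y']_{G'}\subseteq B$.*

*Proof.* Let $\Gamma^*$ be the component of $F\cap V^{\delta^*}$ containing $\Gamma$. If $z\in\Gamma^*$ lies in a proper face $G$ of $F$, then the connected set $[z]_G$ lies in $A$ or in $B$. Which one does not depend on $G$, as comparison with the smallest face containing $z$ shows. This divides $\Gamma^*\cap\partial F$ into disjoint sets $A^*\supseteq A$ and $B^*\supseteq B$. Both are closed, being finite unions of components of sets $G\cap V^{\delta^*}$.

On $\Gamma^*$ define

$$\chi_0(z)=\frac{\operatorname{dist}(z,A^*)}{\operatorname{dist}(z,A^*)+\operatorname{dist}(z,B^*)}.$$

Define $\chi:V^{\delta^*}\cap\operatorname{aff}F\to\mathbb R/\mathbb Z$ to be $\chi_0$ modulo $1$ on $\Gamma^*$, and $0$ elsewhere. The set $\Gamma^*$ is closed, the set $\Gamma^*\setminus\partial F$ is open in the domain, and $\chi$ vanishes outside the latter. So $\chi$ is continuous. It vanishes at all points of the $H_i$.

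Take a path in $\Gamma$ from $A$ to $B$. Extend each end to a point of $Y_0$ within one of the sets $V\cap\operatorname{aff}F\cap H_i$. The image of the extended path under $\chi$ is a loop of degree one. With $U$ as in Lemma 4.7, Theorem 4.6 gives a path $\gamma$ in $Z\cap U$ for which $\chi\circ\gamma$ also has degree one.

Lift $\chi\circ\gamma$ to a real function running from $0$ to $1$. Let $\tau_1$ be the first time it equals $1$, and let $\tau_0$ be the last earlier time it equals $0$. Between these times it lies in $(0,1)$. There $\gamma$ lies in $\Gamma^*$ and the lift equals $\chi_0\circ\gamma$. By continuity, $\gamma(\tau_0)\in A^*$ and $\gamma(\tau_1)\in B^*$.

This part of $\gamma$ lies in $Z\cap F\cap V^{2\delta}$, hence in one cluster. Pieces containing its two ends supply the required exits. ∎

### 4.4 Atoms and links.

Put $\delta_0=3^{-(N+2)}\delta^*$. We name an atom with carrier $F$ by a pair $(F,z)$, where $z\in F\cap V^{\delta^*/3}$ is rational and the atom is $[z]_F$. Atoms with different carriers are distinct. Atoms with the same carrier can be compared using Lemma 4.7(b) with $\delta=\delta^*/3$.

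**Lemma 4.9.** *Given a face $F$ and a rational $z\in F\cap V^{3\delta_0}$, we can find an atom contained in $[z]_F$ in polynomial time.*

*Proof.* Start with $\delta=3\delta_0$ and run $\mathrm{EXPLORE}(F,\delta,\{z\})$. If the cluster of $z$ has no exit, then $(F,z)$ names an atom by Lemma 4.7(a). Otherwise replace $(F,z)$ by an exit, replace $\delta$ by $3\delta$, and repeat. The set $[z]_F$ can only shrink.

The dimension of $F$ drops each time, so there are at most $N$ replacements and $\delta\le\delta^*/3$ throughout. By Lemma 4.4, the size of each new point is polynomial in $L$, independently of the preceding points. ∎

Together with Lemma 4.4, this establishes (I).

To compute the *links of $F$*, run $\mathrm{EXPLORE}(F,\delta_0,\emptyset)$ and apply Lemma 4.9 to every exit. Link two of the resulting atoms if they come from exits of the same cluster. Linked atoms lie in a common component of $F\cap V$. The next lemma completes (II).

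**Lemma 4.10.** *For every face $F$, any two atoms in the same component $\Gamma$ of $F\cap V$ are joined by a chain of links.*

*Proof.* We use induction on $\dim F$. If $\Gamma$ misses $\partial F$, then $\Gamma$ is the only atom in $\Gamma$.

Otherwise consider the components of the sets $G\cap V$, for proper faces $G$ of $F$, that lie in $\Gamma$. Call them *blocks*. Their union is $\Gamma\cap\partial F$. Every atom in $\Gamma$ is a block, and every block contains an atom.

By induction, the atoms in a block belong to one class of the equivalence relation generated by links. Label the block with this class. If blocks from faces $G$ and $G'$ intersect, they share a component of $G\cap G'\cap V$, and hence an atom. So they have the same label.

Suppose more than one label occurs. Let $A$ be the union of the blocks with one chosen label, and $B$ the union of the others. These sets are nonempty, closed and disjoint. Lemmas 4.8 and 4.9 give a link from an atom in $A$ to an atom in $B$, contradicting the choice of labels. ∎

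### 4.5 Computing the intersecting faces.

**Lemma 4.11.** *Given a rational $z^0\in D\cap V^{3\delta_0}$ of polynomial size with $[z^0]_D=\hat C$, we can list all atoms in $\hat C$ and all faces meeting $\hat C$ in time $\nu(C)L^{O(1)}$.*

*Proof.* Use Lemma 4.9 to find an atom in $\hat C$, and mark it *reached*. Apply the following rules until neither applies.

1. If an unscanned face contains the carrier of a reached atom, *scan* it by computing and storing its links.
2. If a stored link joins a reached atom to an unreached one, mark the latter reached.

Reached atoms lie in $\hat C$, so scanned faces meet $\hat C$. If a link of $F$ has a reached end, then $F$ contains the carrier of that end and is eventually scanned. By Lemma 4.10 applied to $D$, every atom in $\hat C$ is therefore reached. Every face meeting $\hat C$ contains such an atom, so it is scanned.

There are at most $\nu(C)$ scans, each producing polynomially many atoms and links. We store atoms by carrier. Recognizing an atom then takes polynomially many comparisons, by the Remark in Section 3.

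It remains to generate the faces in rule 1 efficiently. A *cover* of a face $G$ is a face containing $G$ whose dimension is one higher. We compute the covers of $G$ recursively, storing the answer so that each face is handled once. The facets of any face can be found by linear programming.

If $G\ne D$, find one cover by descending from $D$ through facets containing $G$. For each cover $G'$ found, compute the covers $G''$ of $G'$. Each $G''$ has exactly one facet other than $G'$ that contains $G$, and this facet is another cover of $G$. The covers of $G$ and the faces $G''$ are the vertices and edges of a polytope, namely a cross-section of the tangent cone at $G$ modulo its lineality space. The graph of a polytope is connected, so all covers are found.

The work is polynomial per face and per chain $G\subset G'\subset G''$. All these faces meet $\hat C$, and each $G''$ is the top of at most $(m+|S|+1)^2$ chains. ∎

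### 4.6 Summary.

*Proof of Theorem 2.* If $p$ is given, lift it to $\hat C$ and apply Lemma 4.4 with $\delta=\delta_0$ to obtain $z^0$.

Suppose instead that the $g_h$, $h\in S$, are convex. The largest violation of a constraint of $E$ is then a convex function of $x$. The ellipsoid method [15] minimizes it over $\|x\|\le R$ to within $\epsilon$, in time polynomial in $L$ and $\log\epsilon^{-1}$. If the violation found exceeds $\epsilon$, or if $D=\emptyset$, then $E$ is empty. Otherwise the lift of this point to $V$ violates the inequalities of $D$ by at most $\epsilon$. By Hoffman's bound [16], it is within $2^{\mathrm{poly}(L)}\epsilon$ of $D$. For a suitable $\epsilon=2^{-\mathrm{poly}(L)}$, linear programming in a small cube around it yields a rational $z^0\in D\cap V^{\delta_0}$. Lemma 4.3 shows that $E\neq\emptyset$. Since $E$ is convex, $[z^0]_D=\hat C$.

In either case, apply Lemma 4.11. Put $D'=\{z\in D:\ell_h(z)\le0,\ h\in K\}$. The set $\hat C\cap D'$ is compact and open in $V\cap D'$. If it is nonempty, the set $M$ of minimizers of $f$ on it satisfies the hypotheses of Lemma 4.2. So $M$ meets $\Sigma(G)$ for some face $G$ of $D'$. This face has the form

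$$G=\{z\in F\cap D':\ \ell_h(z)=0,\ h\in K'\},$$

where $K'\subseteq K$ and $F$ is a face of $D$ that meets $\hat C$.

Compute $\Sigma(G)$ for these at most $2^{|K|}\nu(C)$ faces. For each point obtained, use (I) to find an atom in its component of $D\cap V$. Keep the point if that atom was reached, which happens exactly when the point lies in $\hat C$. Return the $x$-part of the best point kept. If none is kept, report that the set is empty. ∎

*Proof of Theorem 1.* The rank is at most $|S|+|K|$. Apply Theorem 2 with $C=E$ and use $\nu(E)\le2^{|S|}\Phi$. ∎

## A Appendix – proofs

### A.1 Sampling with parameters (Lemma 4.1)

Write the linear equations as $Bz=b$, with $z\in\mathbb R^{n'}$. Put $G=B^TB$ and $\det(tI-G)=t^{n'}+c_1t^{n'-1}+\dots+c_{n'}$. If $B$ has rank $r\geq1$, then $c_r\ne0$, and the Cayley–Hamilton theorem on the range of $G$ gives the pseudoinverse [13]:

$$B^+=-c_r^{-1}\big(G^{r-1}+c_1G^{r-2}+\dots+c_{r-1}I\big)B^T.$$

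For $r=0$ we have $B^+=0$. We branch over all values of $r$. In each branch,

$$z_0=B^+b,\qquad \Pi=I-B^+B$$

are rational in $\theta$ and computable in polynomial time. Branches with an identically zero denominator are discarded.

Fix $\theta$ and $M$, and consider the branch with the correct rank. Then $z_0$ lies in $\mathcal B=\{z:Bz=b\}$, and $\Pi$ is the orthogonal projection onto the direction space of $\mathcal B$. We always output $z_0$ as a chart. This suffices if $\mathcal B$ is a point. That must be the case when there are no quadratic equations, since $M$ is then compact and open in $\mathcal B$.

Otherwise let the quadratic equations be $p_1=\dots=p_s=0$, and choose $j$ with $\Pi e_j\ne0$. Let $z^*$ maximize the $j$th coordinate over $M$. It is a local maximizer on $W_\theta$. So there are multipliers $(\lambda_0,\lambda)\neq0$ such that, with $p_\lambda=\sum_i\lambda_ip_i$, the point $z^*$ satisfies

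$$\Pi\big(\nabla p_\lambda(z)-\lambda_0e_j\big)=0.\tag{A.1}$$

Since $\Pi e_j\neq0$, some $\lambda_i$ with $i\ge1$ is nonzero. System (A.1) is linear in $z$. For any $z\in\mathcal B$ that satisfies it,

$$\begin{aligned}p_\lambda(z)&=p_\lambda(z_0)+\tfrac12\big(\nabla p_\lambda(z_0)+\nabla p_\lambda(z)\big)^T(z-z_0)\\&=p_\lambda(z_0)+\tfrac12\big(\nabla p_\lambda(z_0)+\lambda_0e_j\big)^T(z-z_0).\end{aligned}\tag{A.2}$$

Add (A.1) to the system, and replace $p_i=0$ by the linear equation stating that the last expression in (A.2) is zero. The new solution set $W'$ contains $z^*$. It is contained in $W_\theta$ because $\lambda_i\neq0$. Hence $M\cap W'$ is nonempty, compact and open in $W'$.

The new system has one quadratic equation fewer, and its parameters are $(\theta,\lambda_0,\lambda)$. Clear denominators and recurse, for every choice of $r$, $j$ and $i$. The recursion has bounded depth. At each level the branching and the growth in size are polynomial. ∎

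### A.2 Candidate minimizers (Lemma 4.2)

Let $V'$ be the zero set of the quadratics. Apply Lemma 4.1 to

$$W_\theta=V'\cap\operatorname{aff}G\cap\{f=\theta\}.$$

For each chart $\psi(\theta,\eta)$, compute a cylindrical decomposition with first coordinate $\theta$, adapted to the conditions that $\psi$ is defined, $\psi\in V'\cap G$, and $f\circ\psi=\theta$. Keep the cells on which these conditions hold. Let $\Sigma(G)$ consist of the images of their sample points.

Given $M$, let $G$ be a minimal face meeting it. Then $M\cap G\subseteq\operatorname{ri}(G)$, so $M\cap G$ is compact and open in $W_v$. Thus some $\psi(v,\eta)$ lies in $M\cap G$, and the cell containing $(v,\eta)$ is kept.

If $\theta$ were not constant on this cell, it would be an open map there. The cell would then give points of $X$ arbitrarily near $\psi(v,\eta)$ with $f<v$, contradicting local minimality. So the image of the cell is a connected subset of $X\cap\{f=v\}$. It meets $M$, which is open and closed in that set, and hence lies in $M$. In particular $M$ meets $\Sigma(G)$.

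Finally, $v$ is the value of $f$ at a point computed in polynomial time. It is therefore a root of a nonzero integer polynomial of polynomial size. Cauchy's root bound gives the last assertion. ∎

### A.3 Choice of the tolerance (Lemma 4.3)

*Claim.* Let $D''$ be a rational polyhedron of size $L''$, let $\delta\ge0$, and let $\Gamma$ be a component of $D''\cap V^\delta$. Then $v=\min_\Gamma\|q\|_\infty$ is zero or at least $2^{-\mathrm{poly}(L+L'')}$. The bound does not depend on $\delta$.

To prove this, apply Lemma 4.2 to the objective $t$ on

$$\{(z,s,t):\ z\in D'',\ q(z)=s,\ -t\le s_i\le t\ \text{ for all } i\},$$

with $M=\{(z,q(z),v):z\in\Gamma,\ \|q(z)\|_\infty=v\}$. This set is nonempty and compact. Since $\Gamma$ is open in $D''\cap V^\delta$, every feasible point near $M$ with $t\le v$ has $z\in\Gamma$. Such a point lies in $M$. So $M$ is open in its level set and consists of local minimizers, which proves the claim.

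Taking $D''=F$ shows that, for small enough $\delta^*=2^{-\mathrm{poly}(L)}$, every component of $F\cap V^\delta$ meets $V$. It then contains at least one component of $F\cap V$.

For uniqueness, let $\Gamma_1\neq\Gamma_2$ be components of $F\cap V$. Apply Lemma 4.2 to $\|z-z'\|^2$ on $(F\cap V)^2$, with $M$ the set of minimizers on $\Gamma_1\times\Gamma_2$. It shows that $\operatorname{dist}(\Gamma_1,\Gamma_2)\ge\sigma$, where $\sigma=2^{-\mathrm{poly}(L)}$ is the same for all faces.

Cover $V^1$ by cubes of a dyadic grid that have diameter at most $\sigma/3$ and descriptions of polynomial size. Apply the claim to the intersection of $F$ with each cube. After decreasing $\delta^*$ to another number of the form $2^{-\mathrm{poly}(L)}$, every cube that meets $F\cap V^{\delta^*}$ also meets $F\cap V$. So $F\cap V^{\delta}$ is covered by the closed $\sigma/3$-neighborhoods of the components of $F\cap V$. These neighborhoods are disjoint, and a connected subset of their union meets only one of them.

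All the polynomial bounds depend only on $k$. We may therefore take $\delta^*=2^{-L^c}$ for a constant $c=c(k)$. ∎

### A.4 Hardness (Proposition 2.1)

In each part, the relevant face count is at most one on negative instances. We run the supposed algorithm for the polynomial time allowed in that case. We answer "no" exactly when it stops with the output expected of a negative instance.

(a) Let $a\in\mathbb Z^n$ be an instance of PARTITION. Maximize $t$ subject to

$$x\in[-1,1]^n,\qquad a^Tx=0,\qquad \|x\|^2=nt,\qquad t^2=t,$$

where each quadratic equation is written as two inequalities. The set $E$ consists of the origin, which we take as $p$, and the points $(x,1)$ with $x\in\{\pm1\}^n$ and $a^Tx=0$. The origin lies in $\operatorname{ri}(P)$. So a negative instance has $\Phi=1$ and value $0$, while a positive instance has value $1$.

(b) Given a CNF formula, let $P$ be the cube $[-1,1]^n$ cut by the usual linear inequality for each clause, and impose $\|x\|^2=n$. Then $E$ is the set of satisfying assignments. If there is at most one, $E$ is connected or empty. If there is none, $\Phi=0$. We could thus decide satisfiability in polynomial time for formulas promised to have at most one solution, which implies NP = RP [21].

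(c) Let $A$ be the adjacency matrix of a graph with stability number $\alpha$, and let $r$ be a positive integer. Maximize $\sum_jx_j$ subject to

$$x\ge0,\qquad \|x\|^2\le1,\qquad r\,x^T(I+A)x\le\Big(\sum_jx_j\Big)^2.$$

The set $E$ is star-shaped about $p=0$. By the Motzkin–Straus theorem [18], the minimum of $x^T(I+A)x$ on the standard simplex is $1/\alpha$. So the optimal value is positive if and only if $\alpha\ge r$. Otherwise $E=\{0\}$, which meets the relative interior of exactly one face. ∎
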